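# Greedy Gradient Information with Sliced Wasserstein Compression: A Smoothness Threshold and a Sharp Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private online Bayesian optimization estimates gradients from a kernel dictionary. In each round the dictionary gains one greedily chosen point and is then pruned within a sliced Wasserstein budget $\kappa$. We ask how accurate this loop is for Matérn kernels of non-integer smoothness $\nu>1$. If $\nu<2$, one point removes a fixed fraction of the gradient variance, whatever the current dictionary. If $\nu>2$, this is false, and finite-difference stencils are counterexamples. We find the exact worst-case exponent for all $\nu\le5/2$ and derive convergence guarantees with constants polynomial in the dimension. For the Matérn-5/2 kernel, the worst-case limiting mean squared error has exact order $\kappa^{6/5}$: the loop can lock onto a central-difference stencil and discard every later point.

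## 1 Introduction

Local Bayesian optimization (BO) descends along the gradient of a Gaussian process surrogate. Müller et al. (2021) choose queries by *gradient information* (GI), which minimizes the trace $T$ of the posterior gradient covariance. The convergence theory of Wu et al. (2023) and Sopa et al. (2025) optimizes a whole batch at once. This is what makes it tractable, since in dimension $p$ a batch of $p+1$ noiseless points can make $T$ arbitrarily small.

The paper *Online Differential Privacy Bayesian Optimization with Sliced Wasserstein Compression*, which we call LDP-BO, works differently. It adds a single point per user and then applies sliced Wasserstein compression (SWC). Its bound on the squared gradient error has order $L+p\kappa$, where $L$ bounds $T$ after the acquisition. The smallness of $L$ is supported only by the batch argument, which does not apply to this algorithm. A point may be useful only together with a later point, and SWC may delete it before that point arrives.

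Existing greedy theory does not settle the matter. Variance reduction is not submodular (Bogunovic et al., 2018), and the guarantee of Das & Kempe (2011) needs a positive submodularity ratio. Sopa et al. (2025) appeal to approximate submodularity when implementing their batch step. Suwandi & Yin (2026, Theorem 1) characterize when a greedy step is a strict improvement. One-point GI is also a vector form of the $f/P$-greedy rule, for which Santin et al. (2020) prove an $n^{-1/2}$ error rate. Their functionals must be bounded in an $L_q$ norm, which excludes derivatives.

Table 1: Guarantees on the noiseless gradient variance $T$.

| Reference | Acquisition | Pruning | Guarantee |
|---|---|---|---|
| Wu et al. (2023) | Optimal batch | No | Infimum $0$ with $p+1$ points |
| Suwandi & Yin (2026, Theorem 1) | One point | No | Monotone decrease |
| LDP-BO | One point | Yes | $L+O(p\kappa)$, with $L$ unquantified |
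| This paper | One point | Yes | Explicit rates; sharp floor at $\nu=5/2$ |

This leads to the question:

*How much can one new point teach about a gradient, and is it enough to survive compression?*

Our contributions are as follows.

- **A smoothness threshold.** For every dictionary, the best point reduces $T$ by at least $T^{1+\gamma}/\mathrm{poly}(p)$. The exponent can be $\gamma=0$ if and only if $\nu<2$. For $2<\nu\le5/2$, the best exponent is $\gamma=(\nu-2)/(\nu-1)$.
- **Guarantees for the full loop.** We remove the term $L$, allowing for a moving iterate and privacy noise. For $\nu\ge3/2$, one new point per round and a shrinking budget give the usual stochastic gradient rate.
- **A sharp error floor.** For $\nu=5/2$, a fixed budget leaves a worst-case mean squared error of order $\kappa^{6/5}$. In one dimension the responsible dictionary is reached from an empty start with positive probability.

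## 2 Problem Formulation

Users hold i.i.d. records $z_1,z_2,\dots$. The goal is to find the minimizer $\theta^\star$ of $f(\theta)=E\,\mathcal L(\theta,z)$ over a compact convex set $\Theta\subset\mathbb R^p$ with $0$ in its interior. Queries lie in a compact convex set $\mathcal X$ containing all points within distance $1$ of $\Theta$.

Fix a non-integer $\nu>1$ and put $s=\nu+p/2$. The Matérn kernel is

$$K(x)=\int e^{iw^\top x}S(w)\,dw,\qquad S(w)=\frac{\Gamma(s)}{\pi^{p/2}\Gamma(\nu)}(1+\|w\|^2)^{-s}.$$

Its reproducing kernel Hilbert space on $\mathbb R^p$ is $\mathcal H$. For a finite dictionary $D\subset\mathcal X$, let $K_D$ be the posterior kernel and $\sigma_D^2(x)=K_D(x,x)$. Let $\Sigma_D(\theta)$ be the posterior covariance of the gradient at $\theta$. Evaluations are noiseless, as in LDP-BO, unless stated otherwise. Define the gradient variance and the best one-point gain by

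$$T_D(\theta)=\operatorname{tr}\Sigma_D(\theta),\qquad G_D(\theta)=\sup_{\xi\in\mathcal X}\{T_D(\theta)-T_{D\cup\xi}(\theta)\}.$$

The supremum need not be attained. We call $\xi$ *admissible* if its gain is at least $G_D(\theta)/2$. Every exact GI minimizer is admissible.

Throughout, $m=\min(\nu,2)$, $\beta=1+2\gamma$, and

$$\gamma=\begin{cases}0,&1<\nu<2,\\ (\nu-2)/(\nu-1),&2<\nu<3,\\ 1/2,&\nu>3.\end{cases}$$

Positive constants $c,C$ depend only on $\nu$, and $P$ denotes a factor of the form $Cp^C$. All three may change from line to line. In Theorems 3.2 and 4.5 and their proofs, constants may also depend on $p$, $\Theta$ and $\mathcal X$.

## 3 Methodology

### 3.1 The acquisition and compression loop

LDP-BO specifies that compression does not use the current record, and its privacy argument depends on this. We therefore compare centered gradient posteriors. With $u$ uniform on the unit sphere, their sliced Wasserstein distance at $\theta$ is

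$$\mathrm{SW}(D,D')^2=E_u\Big(\sqrt{u^\top\Sigma_D(\theta)u}-\sqrt{u^\top\Sigma_{D'}(\theta)u}\Big)^2.$$

**Algorithm 1** (the LDP-BO loop, with projection onto $\Theta$). Start from any $\theta_0\in\Theta$ and any $D_0$. For $t=1,2,\dots$:

1. Choose $\xi_t$ admissible for $(D_{t-1},\theta_{t-1})$, and set $\tilde D_t=D_{t-1}\cup\xi_t$.
2. Repeatedly delete the point whose removal leaves the smallest SW distance to $\tilde D_t$ at $\theta_{t-1}$, as long as that distance is at most $\kappa_t$. Call the result $D_t$.
3. User $t$ forms the kernel interpolant of $\mathcal L(\cdot,z_t)$ on $D_t$. Its gradient at $\theta_{t-1}$, clipped to norm $B$, is $g_t$.
4. Set $\theta_t=\operatorname{proj}_\Theta\{\theta_{t-1}-\eta_t(g_t+\omega_t)\}$, with independent $\omega_t\sim N(0,\varsigma^2I_p)$.

The scale $\varsigma>0$ is calibrated to sensitivity $2B$ and the desired privacy level. Privacy enters our bounds through $V=B^2+p\varsigma^2$.

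### 3.2 The gain of one point

**Theorem 3.1.** *For every finite $D$ and every $\theta\in\Theta$,*
$$G_D(\theta)\ge P^{-1}\,T_D(\theta)^{1+\gamma}.$$

No condition is placed on the size, separation or fill distance of $D$. This is what allows the theorem to be applied after pruning.

**Theorem 3.2.** *Let $\nu>2$, $p\ge1$ and $b=\operatorname{dist}(\nu,\mathbb Z)$. For all small $h>0$ there is a dictionary $D_h$ of $p\lfloor\nu\rfloor$ points with*
$$T_{D_h}(0)\asymp h^{2\nu-2},\qquad G_{D_h}(0)\le C\,T_{D_h}(0)^{1+b/(\nu-1)}.$$
*For $2<\nu<3$ one may take the central-difference stencil $D_h=\{\pm he_i:1\le i\le p\}$.*

Hence $\inf_DG_D/T_D>0$ exactly when $\nu<2$. For $2<\nu\le5/2$ we have $b=\nu-2$, so the exponents in the two theorems agree. Because $p+1$ points can remove nearly all of $T$, noiseless GI has no positive uniform submodularity ratio when $\nu>2$.

The mechanism is that a central difference cancels the quadratic part of a function without measuring it. At any new point this unknown quadratic dominates the observation, and it hides the much smaller term responsible for the gradient error.

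## 4 Theoretical Properties

We first bound $T_t:=T_{D_t}(\theta_{t-1})$ along the run. This requires no assumption on the loss.

**Theorem 4.1.** *Let $\kappa_t,\eta_t\ge0$ be nonincreasing. For $t\ge2$ and $n=\lfloor t/2\rfloor$,*
$$E\,T_t\le P\Big\{R_t+\kappa_n^{2/\beta}+(V\eta_n^2)^{(m-1)/\beta}\Big\},\qquad R_t=\begin{cases}e^{-t/P},&\nu<2,\\ t^{-1/\gamma},&\nu>2.\end{cases}$$

The three terms account for the initial dictionary, the pruning and the movement of the iterate. Taking $\kappa_t=\eta_t=0$ gives the rate $PR_t$ for plain greedy GI. For optimization we use two assumptions that LDP-BO also makes.

**Assumption 4.2.** *For all $z$, $\|\mathcal L(\cdot,z)\|_{\mathcal H}\le C_{\mathcal H}$ and $\|\nabla\mathcal L(\cdot,z)\|\le B$ on $\Theta$.*

**Assumption 4.3.** *The function $f$ is $\mu$-strongly convex on $\Theta$.*

**Theorem 4.4.** *Under Assumptions 4.2 and 4.3, let $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha<1$ and $0<\eta\le1/\mu$. Then*
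$$E\|\theta_t-\theta^\star\|^2\le\operatorname{diam}(\Theta)^2e^{-\mu\eta t^{1-\alpha}/2}+\frac{2V\eta_t}{\mu}+\frac{C_{\mathcal H}^2}{\mu^2}\max_{t/2<j\le t}E\,T_j.$$
*In particular, if $\kappa_t\equiv\kappa$, then*
$$\limsup_{t\to\infty}E\|\theta_t-\theta^\star\|^2\le P\,C_{\mathcal H}^2\mu^{-2}\kappa^{2/\beta}.$$
*If $\nu\ge3/2$ and $\kappa_t=t^{-\alpha\beta/2}$, then $E\|\theta_t-\theta^\star\|^2=O(t^{-\alpha})$.*

At $\nu=5/2$ the floor has exponent $2/\beta=6/5$. The next theorem shows that this cannot be improved.

**Theorem 4.5.** *Let $\nu=5/2$, $B\ge2\operatorname{diam}(\mathcal X)+1$, and $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha<1$ and $0<\eta\le1$. Let $\kappa_t\equiv\kappa>0$ be sufficiently small. In each case below there is a deterministic loss satisfying Assumptions 4.2 and 4.3, with $\mu=1$ and $C_{\mathcal H}\le C$, for which the event*
$$\mathcal E=\big\{D_t=D_2\ \text{ and }\ \|\theta_t-\theta^\star\|\ge c\kappa^{3/5}\ \text{ for all }t\ge2\big\}$$
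*has the stated probability.*

*(a) Let $p\ge1$. Start from $\theta_0=0$ and a central-difference stencil of suitable width $h\asymp\kappa^{2/5}$. For every admissible acquisition rule,*
$$\Pr(\mathcal E)\ge1-CV\kappa^{-9/5}\sum_t\eta_t^2.$$

*(b) Let $p=1$ and $\Theta=[-2,2]$. Start from $\theta_0=0$ and $D_0=\emptyset$. If the first two acquisitions are exact GI minimizers, with ties broken by a fixed measurable rule, then $\Pr(\mathcal E)>0$.*

The floor in Theorem 4.4 does not depend on $\eta$ or $D_0$. Taking $\eta$ small in part (a) therefore matches it, up to a constant, in every dimension.

Theorem 4.4 of LDP-BO states an $O(t^{-\alpha})$ rate at fixed $\kappa$, and its proof treats the surrogate error as having mean zero. Part (b) shows that this rate cannot hold in general, however small the budget.

## 5 Examples

The following rates are consequences of Section 4, with $p$ and $V$ fixed.

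| Kernel | Plain greedy $T_t$ | Full loop $E\,T_t$ | Mean squared error |
|---|---|---|---|
| $\nu=3/2$ | Geometric | $O(t^{-\alpha}+\kappa^2)$ | $O(t^{-\alpha}+\kappa^2)$ |
| $\nu=5/2$ | $O(t^{-3})$ | $O(t^{-6\alpha/5}+\kappa^{6/5})$ | $O(t^{-\alpha}+\kappa^{6/5})$ |
| $\nu>3$ | $O(t^{-2})$ | $O(t^{-\alpha}+\kappa)$ | $O(t^{-\alpha}+\kappa)$ |

Thus passing from $\nu=3/2$ to $\nu=5/2$ makes the worst-case floor strictly larger in order, although the losses are then assumed to be smoother.

## A Background

Appendices A–C allow evaluation noise of variance $\tau^2\ge0$, with repeated points permitted when $\tau>0$. The posterior kernel $K_D$ reproduces the norm
$$\|F\|_D^2=\|F\|_{\mathcal H}^2+\tau^{-2}\sum_{y\in D}F(y)^2.$$
For $\tau=0$ this means the $\mathcal H$-norm on functions vanishing on $D$. Hence, for a bounded linear functional $\ell$,
$$\operatorname{Var}_D(\ell)=\sup\{\ell(F)^2:\|F\|_D\le1\}.\tag{1}$$
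Conditioning on one more point gives
$$\Sigma_{D\cup\xi}=\Sigma_D-a_\xi a_\xi^\top,\qquad a_\xi(\theta)=\frac{\nabla_\theta K_D(\theta,\xi)}{\sqrt{\sigma_D^2(\xi)+\tau^2}}.\tag{2}$$
So the gain of $\xi$ is $\|a_\xi\|^2$, with $a_\xi=0$ if $\tau=0$ and $\xi\in D$. The prior gives $\Sigma_D\preceq I/(2\nu-2)$. The reverse triangle inequality in $L^2(du)$ gives
$$\mathrm{SW}(D,D')\ge\big|\sqrt{T_D/p}-\sqrt{T_{D'}/p}\big|.\tag{3}$$

Let $k=\lfloor\nu\rfloor$. We use the following smoothness property.

**(S)** If $\|F\|_{\mathcal H}\le1$, its directional derivatives of order at most $k$ are bounded by $C$. Those of order $k$ are $(\nu-k)$-Hölder with constant $C$.

This follows from Cauchy–Schwarz in the Fourier domain. The constant is free of $p$ because each estimate involves at most $k+1$ directions, and the marginals of $S$ are Matérn densities with the same $\nu$.

The use of polynomial exactness and test functions to estimate (1) is standard; see Davydov & Schaback (2016). The scalar recursions below are of the kind used by DeVore & Temlyakov (1996).

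## B Additional Corollary

**Corollary B.1.** *Let $\tau>0$ and fix $\theta$. Every dictionary of $n\ge p\tau^2$ points satisfies*
$$T_D(\theta)\ge c\,p\,(p\tau^2/n)^{1-1/\nu}.$$
*For all sufficiently large $n$, the dictionary built by $n$ admissible acquisitions satisfies the reverse inequality with $C$ in place of $c$.*

Under noise, then, greedy selection is asymptotically optimal among all designs up to a dimension-free factor. At $\nu=5/2$ this sharpens the bound $O(\tau p^{3/2}n^{-1/2})$ of Wu et al. (2023) to the exact order $\tau^{6/5}p^{8/5}n^{-3/5}$. The exponent $1-1/\nu$ is familiar from zeroth-order optimization (Polyak & Tsybakov, 1990).

## C Supporting Lemmas

Fix $D$ and $\theta\in\Theta$, and put
$$\lambda=\lambda_{\max}(\Sigma_D(\theta)),\qquad\rho=\lambda^{1/(2\nu-2)}\le C,\qquad d=\min\{1,\operatorname{dist}(\theta,D)\}.$$

**Lemma C.1.** $\lambda_{\min}(\Sigma_D(\theta))\ge c\,p^{-\nu}d^{2\nu-2}$.

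*Proof.* Assume $d>0$. For a unit vector $u$, let
$$\phi(x)=(u^\top x)(1-\|x\|^2)_+^s,\qquad F(x)=d\,\phi((x-\theta)/d).$$
Then $F$ vanishes on $D$ and $\partial_uF(\theta)=1$. By (1), it suffices to show that $\|F\|_{\mathcal H}^2=(2\pi)^{-2p}\int|\hat F|^2/S$ is at most $Cp^\nu d^{2-2\nu}$.

The function $\phi$ is a multiple of $\partial_u(1-\|x\|^2)_+^{s+1}$. With $n=s+1+p/2$, the Bochner–Riesz formula gives
$$|\hat\phi(w)|=(2\pi)^{p/2}2^s\Gamma(s+1)\,|u^\top w|\,\|w\|^{-n}|J_n(\|w\|)|.$$
First replace $(1+\|w\|^2)^s$ by $\|w\|^{2s}$ in the norm. Since $\int_0^\infty J_n(r)^2\,dr/r=1/(2n)$, the resulting integral equals
$$d^{2-2\nu}\,4^\nu\Gamma(\nu)\,\frac{s}{2n}\,\frac{\Gamma(s+1)}{\Gamma(p/2+1)}\le Cp^\nu d^{2-2\nu}.$$

It remains to bound the cost of this replacement. Since $F$ is supported in a unit ball, Heisenberg's inequality gives $\|\nabla F\|_2\ge(p/2)\|F\|_2$. Under the probability measure proportional to $|\hat F|^2$, the $L^1$ norm of $\|w\|^2$, and hence its $L^s$ norm, is therefore at least $p^2/4$. By Minkowski's inequality, the cost is a factor of at most $(1+4/p^2)^s\le C$. □

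**Lemma C.2.** $\sigma_D(\theta)\le\tau+P\rho^m$ *and* $\sigma_D(\theta)\le Cp\sqrt\lambda$.

*Proof.* Let $\|F\|_D\le1$. If $d<1$, take the nearest $y\in D$. Then $|F(y)|\le\tau$, and a Taylor expansion at $\theta$ using (S) gives
$$|F(\theta)|\le\tau+d\sqrt\lambda+Cd^m.$$
This also holds for $d=1$, because $|F|\le1$. Lemma C.1 gives $d\le P\rho$, and $\sqrt\lambda=\rho^{\nu-1}\le C\rho^{m-1}$. The first bound follows from (1).

For the second, multiply $F$ by $\sin(e_1^\top(x-\theta)/p)$. This does not increase $|F|$ on $D$. It shifts frequencies by $1/p$, so it multiplies the $\mathcal H$-norm by at most $(1+1/p)^s\le C$. The product has derivative $F(\theta)/p$ at $\theta$ in direction $e_1$. Now apply (1). □

**Lemma C.3.** *There is $c_0>0$, depending only on $\nu$, such that for $0<t\le c_0\rho$,*
$$G_D(\theta)\ge\frac{c\,\lambda^2t^2}{\tau^2+\sigma_D^2(\theta)+\lambda t^2+t^{2m}}.$$

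*Proof.* Let $u$ be a unit top eigenvector of $\Sigma_D(\theta)$, and let $r=u^\top\nabla_\theta K_D(\theta,\cdot)/\sqrt\lambda$. Then $\|r\|_D=1$ and $\partial_ur(\theta)=\sqrt\lambda$.

Let $\pi$ be the degree-$k$ Taylor polynomial of $y\mapsto r(\theta+yu)$ at $0$. Markov's polynomial inequality gives $\max_{[0,t]}|\pi|\ge ct\sqrt\lambda$. By (S), the remainder is at most $Ct^\nu\le Cc_0^{\nu-1}t\sqrt\lambda$. For small $c_0$ we have $t\le1$, and some $\xi=\theta+yu\in\mathcal X$ with $0\le y\le t$ satisfies $|r(\xi)|\ge ct\sqrt\lambda$.

By (1) and (S), $\sigma_D(\xi)\le\sigma_D(\theta)+t\sqrt\lambda+Ct^m$. By (2), the gain of $\xi$ is at least $\lambda r(\xi)^2/(\sigma_D^2(\xi)+\tau^2)$. □

## D Discussion

**A remedy.** Suppose $\tau=0$ and $\theta\in D$. Letting $\xi\to\theta$ along a top eigenvector in (2) gives $G_D(\theta)\ge\lambda\ge T_D(\theta)/p$. So if the current iterate is inserted before each acquisition, the proofs of Theorems 4.1 and 4.4 apply with $\gamma=0$ for every $\nu$. One extra point per round lowers the floor to $O(\kappa^2)$.

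**Limitations.** For $\nu>5/2$, Theorems 3.1 and 3.2 leave a gap in the exponent. The floor is proved sharp only at $\nu=5/2$, and the probability in Theorem 4.5(b) may be very small. We do not claim that the rates $R_t$ are sharp. We do not treat integer $\nu$ or the squared exponential kernel, and we give no bound on the dictionary size.

## E Technical Proofs

### Proof of Theorem 3.1

Lemma C.3 with $t=c_0\rho$ and the first bound of Lemma C.2 give
$$G_D(\theta)\ge\frac{c\,\lambda\rho^{2\nu}}{\tau^2+P\rho^{2m}}.\tag{4}$$
At $\tau=0$ this is at least $P^{-1}\lambda^{1+(\nu-m)/(\nu-1)}$, which has the required exponent when $\nu<3$.

For $\nu>3$, take $t=c\lambda^{1/4}$. This is at most $c_0\rho$ for small $c$, because $\lambda^{1/4}=\rho^{(\nu-1)/2}\le C\rho$. The second bound of Lemma C.2 then gives $G_D(\theta)\ge cp^{-2}\lambda^{3/2}$. In both cases, use $\lambda\ge T_D(\theta)/p$. □

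### Proof of Theorem 3.2

Choose a polynomial $Q(t)=\prod_{l=1}^k(t-\zeta_l)$ with distinct real roots and $Q'(0)=0$. It is obtained by translating any such product to one of its critical points, and its roots are nonzero. For $k=2$ take $Q=t^2-1$. Put
$$Q_h(t)=h^kQ(t/h),\qquad D_h=\{h\zeta_le_i:l\le k,\ i\le p\}.$$
Fix $\chi\in C_c^\infty$ equal to $1$ on a centered cube containing $\mathcal X$. All $C^k$ norms below are taken on that cube.

*Step 1: the error functionals.* Let $\ell_i(F)$ be $\partial_iF(0)$ minus the derivative at $0$ of the polynomial of degree less than $k$ interpolating $t\mapsto F(te_i)$ at the points $h\zeta_l$. Its weights are $O(1/h)$. It annihilates polynomials of degree less than $k$ along the axis, and also $Q_h$. So it annihilates all polynomials of degree at most $k$.

By (S), $\|\ell_i\|\le Ch^{\nu-1}$. Together with (1) and Lemma C.1, this proves $T_{D_h}(0)\asymp h^{2\nu-2}$.

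Let $\varphi_i(x)=\ell_i(K(x-\cdot))$ be the representer of $\ell_i$. For non-integer $\nu$, the kernel has the form $K(x)=A_1(\|x\|^2)+\|x\|^{2\nu}A_2(\|x\|^2)$ with $A_1,A_2$ entire. Hence every derivative of $K$ of order at most $k$ has a degree-$k$ Taylor expansion with remainder of order $\min(2\nu-k,k+1)=\nu+b$, uniformly on bounded sets. It follows that
$$\|\varphi_i\|_{C^k}\le Ch^{\nu+b-1}.\tag{5}$$

*Step 2: interpolation with one extra point.* We claim that if $\|\varphi\|_{C^k}\le1$ and $\xi\in\mathcal X$, some polynomial of degree at most $k$, with coefficients bounded by $C$, agrees with $\varphi$ on $D_h\cup\xi$.

Let $\pi_i$ interpolate $t\mapsto\varphi(te_i)$ at $0,h\zeta_1,\dots,h\zeta_k$. Its coefficients are bounded, by Newton's formula. The error $\epsilon_i(t)=\varphi(te_i)-\pi_i(t)$ has bounded $C^k$ norm and vanishes at these nodes. Therefore
$$|\epsilon_i(t)|\le C|Q_h(t)|,\qquad|\epsilon_i(t)|\le C|t|(|t|+h).$$
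The polynomial $\pi(x)=\sum_i\pi_i(x_i)-(p-1)\varphi(0)$ agrees with $\varphi$ on $D_h$. Telescoping over coordinates and bounding mixed second differences gives
$$|\varphi(x)-\pi(x)|\le\sum_i|\epsilon_i(x_i)|+C\sum_{i<j}|x_ix_j|.$$

The polynomials $x_ix_j$ for $i<j$, and $M(x)=\sum_iQ_h(x_i)-(p-1)Q_h(0)$, all vanish on $D_h$. Set $W(x)=|M(x)|+\sum_{i<j}|x_ix_j|$. We check that $|\varphi-\pi|\le CW$ on the cube.

- If $\max_i|x_i|\le ch$ with $c$ small, then $|M(x)|\ge h^k|Q(0)|/2$, while $|\epsilon_i(x_i)|\le Ch^k$.
- Otherwise, suppose $|x_1|>ch$ is the largest coordinate. For $j\ne1$, both $|\epsilon_j(x_j)|$ and $|Q_h(x_j)-Q_h(0)|$ are at most $C|x_1x_j|$; the latter uses $Q_h'(0)=0$. Hence also $|\epsilon_1(x_1)|\le C|Q_h(x_1)|\le CW(x)$.

Among $M$ and the $x_ix_j$, pick the one of largest modulus at $\xi$. Adding a bounded multiple of it to $\pi$ proves the claim.

*Step 3: the gain.* For $\xi\notin D_h$, put $N_\xi=K_{D_h}(\cdot,\xi)/\sigma_{D_h}(\xi)$. This function has unit norm, vanishes on $D_h$, and lies in the span of the kernel translates at $D_h\cup\xi$. Also $a_\xi=\nabla N_\xi$. For any $F\in\mathcal H$ agreeing with $\varphi_i$ on $D_h\cup\xi$,
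$$\partial_iN_\xi(0)=\ell_i(N_\xi)=\langle\varphi_i,N_\xi\rangle_{\mathcal H}=\langle F,N_\xi\rangle_{\mathcal H}.$$
Take $F$ to be $\chi$ times the polynomial from Step 2. By (5),
$$\|a_\xi(0)\|\le Ch^{\nu+b-1}\quad\text{for all }\xi\in\mathcal X.\tag{6}$$
Squaring proves the theorem. □

### Proof of Theorem 4.1

Let $x_j=\sqrt{T_j/p}$ and $\bar x=(2\nu-2)^{-1/2}$, so that $x_j\le\bar x$. By Theorem 3.1, an admissible acquisition takes a value $x$ of $\sqrt{T/p}$ to at most $x-qx^\beta$, where $q=P^{-1}$. Decrease $q$ so that this map has derivative in $[0,1]$ on $[0,\bar x]$.

By (1) and (S), moving from $\theta$ to $\theta'$ changes $\sqrt{T/p}$ by at most $C\|\theta-\theta'\|^{m-1}$. By (3), compression adds at most $\kappa_j$. Thus, for $j\ge2$,
$$x_j\le x_{j-1}-qx_{j-1}^\beta+u_j,\qquad u_j=\kappa_j+C\|\theta_{j-1}-\theta_{j-2}\|^{m-1}.$$
For $j>n$, Jensen's inequality gives $\|u_j\|_{L^2}\le U:=\kappa_n+C(V\eta_n^2)^{(m-1)/2}$.

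Put $X_j=\|x_j\|_{L^2}$. For $x\ge0$ and $a>0$ we have $x^\beta\ge a^{\beta-1}x-a^\beta$. Use this with $a=X_{j-1}/2$ and apply Minkowski's inequality. With $q'=2^{-\beta}q$, we obtain
$$X_j\le X_{j-1}-q'X_{j-1}^\beta+U.$$
This also holds trivially when $X_{j-1}=0$.

Let $x_*=(U/q')^{1/\beta}$ and $y_j=(X_j-x_*)_+$. If $X_{j-1}\le x_*$, monotonicity gives $X_j\le x_*$. Otherwise use $(x_*+y)^\beta\ge x_*^\beta+y^\beta$. In both cases,
$$y_j\le y_{j-1}-q'y_{j-1}^\beta.$$
There are at least $t/2$ steps between $n$ and $t$. If $\gamma=0$, then $y_t\le\bar xe^{-q't/2}$. If $\gamma>0$, each step increases $y_j^{-2\gamma}$ by at least $2\gamma q'$, so $y_t^2\le(\gamma q't)^{-1/\gamma}$. Finally, $E\,T_t\le2p(x_*^2+y_t^2)$. □

### Proof of Theorem 4.4

The difference between the loss and its interpolant vanishes on $D_t$ and has norm at most $C_{\mathcal H}$. Clipping is nonexpansive and fixes the true gradient. So (1) gives, as in Wu et al. (2023),
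$$\|g_t-\nabla\mathcal L(\theta_{t-1},z_t)\|^2\le C_{\mathcal H}^2T_t.$$
Put $\Delta_t=\theta_t-\theta^\star$. Strong convexity gives $\nabla f(\theta_{t-1})^\top\Delta_{t-1}\ge\mu\|\Delta_{t-1}\|^2$. Use nonexpansiveness of the projection, expand the square, and apply Young's inequality to the bias term:
$$E\|\Delta_t\|^2\le(1-\mu\eta_t)E\|\Delta_{t-1}\|^2+\mu\eta_t\Big\{\frac{V\eta_t}{\mu}+\frac{C_{\mathcal H}^2}{\mu^2}E\,T_t\Big\}.$$
Iterating over $t/2<j\le t$, where $\eta_t\le\eta_j\le2\eta_t$, proves the first claim. The others follow from Theorem 4.1, because $R_t=O(t^{-2})$ and $2(m-1)\ge\beta$ for $\nu\ge3/2$. □

### Proof of Theorem 4.5

Here $D=D_h=\{\pm he_i\}$ and, with $r=\|x\|$,
$$K(x)=(1+r+r^2/3)e^{-r}=1-\frac{r^2}6+\frac{r^4}{24}-\frac{r^5}{45}+O(r^6).\tag{7}$$
We keep the notation $\chi,\varphi_i,N_\xi,W$ from the proof of Theorem 3.2.

**Claim.** *There is $C_1$ with the following property. If $h$ is small, $C_1h^{5/2}\le\kappa\le h^2$ and $\|\theta\|\le h^{9/4}$, then an admissible acquisition followed by compression at $\theta$ maps $D$ to $D$.*

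By (S) and (6), uniformly in $\xi$,
$$\|a_\xi(\theta)-a_\xi(0)\|=O(h^{9/4}),\qquad\|a_\xi(\theta)\|\le Ch^2.\tag{8}$$
The main difficulty is that a new point very close to an old one might replace it. Steps 1–3 show that such a point is never admissible.

*Step 1: the denominator in (2).* Let $F$ vanish on $D$ with $\|F\|_{\mathcal H}\le1$. Taylor expansion at $0$, evaluated at $\pm he_i$, shows that $\nabla F(0)=O(h^{3/2})$ and that the numbers $\partial_i^2F(0)$ agree up to $O(h^{1/2})$. Hence, for $\|u\|\le10$,
$$h^{-2}F(hu)=\tfrac12\partial_1^2F(0)(\|u\|^2-1)+\sum_{i<j}\partial_i\partial_jF(0)u_iu_j+O(h^{1/2}\|u-e_1\|).$$
Indeed, the error vanishes at $e_1$ and has gradient $O(h^{1/2})$.

The derivative functionals on the right have different parities under coordinate reflections, so they are uncorrelated under the posterior. Each mixed derivative is uncorrelated with the values on the axes, so it keeps its prior variance $1/3$. Let $v^2$ be the posterior variance of $\frac12\partial_1^2F(0)$. The prior gives $v\le1/2$, and the test function $\chi(x)(\|x\|^2-h^2)$ gives $v\ge c$. By (1),
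$$h^{-2}\sigma_D(hu)=\Big\{v^2(\|u\|^2-1)^2+\tfrac13\sum_{i<j}u_i^2u_j^2\Big\}^{1/2}+O(h^{1/2}\|u-e_1\|).\tag{9}$$

*Step 2: the numerator in (2).* Let $r_i(x)=\partial_{\theta_i}K_D(\theta,x)|_{\theta=0}$. The function $r_i-\varphi_i$ is odd in $x_i$ and is a combination of kernel translates at $D$. It is therefore a multiple of $H_i(x)=K(x-he_i)-K(x+he_i)$. Define
$$\psi_i(u)=\tfrac12\big(\|u+e_i\|^5-\|u-e_i\|^5\big)-5u_i\|u\|^3-11u_i,$$
which vanishes at every $\pm e_j$. By (7), with errors measured in $C^1(\|u\|\le10)$,
$$\varphi_i(hu)=\frac{h^3u_i}6-\frac{h^4}{45}\{\psi_i(u)+11u_i\}+O(h^5),\qquad\frac{H_i(hu)}{H_i(he_i)}=u_i+O(h^2).$$
The multiple of $H_i$ is fixed by $r_i(he_i)=0$. Since $r_i(he_1)=\psi_i(e_1)=0$, we obtain
$$r_i(hu)=-\frac{h^4}{45}\psi_i(u)+O(h^5\|u-e_1\|).\tag{10}$$

*Step 3: where admissible points lie.* We have $\psi(10e_1)=891e_1$. By (8)–(10), the point $10he_1$ has gain
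$$(h^2/45)^2\{81/v^2+o(1)\}.$$
The Jacobian of $\psi$ at $e_1$ is diagonal, with first entry $9$ and all other entries $10\sqrt2-16$. So for $0<\|w\|\le h^{1/4}$, the gain of $h(e_1+w)$, divided by $(h^2/45)^2$, is
$$\frac{81w_1^2+(16-10\sqrt2)^2\sum_{j>1}w_j^2}{4v^2w_1^2+\frac13\sum_{j>1}w_j^2}+o(1)\le\frac{81}{4v^2}+o(1).$$
This is asymptotically at most a quarter of the gain of $10he_1$. By symmetry, every admissible $\xi$ satisfies $\operatorname{dist}(\xi,D)>h^{5/4}$.

*Step 4: compression.* By (2), (8) and Lemma C.1, deleting $\xi$ is within budget:
$$\mathrm{SW}(D,D\cup\xi)\le\frac{\|a_\xi(\theta)\|^2}{\sqrt{\lambda_{\min}(\Sigma_D(\theta))}}\le C_1h^{5/2}\le\kappa.$$

Now consider deleting a stencil point, say $he_1$. Testing (1) with $\chi$ times the polynomials in $W$ gives
$$\sigma_D(\xi)\ge cW(\xi)\ge c\,(h+\|\xi\|)\operatorname{dist}(\xi,D).$$
For the second inequality, scale to $h=1$. The common zeros of these polynomials are exactly the points $\pm e_i$, their gradients span $\mathbb R^p$ there, and $W$ grows quadratically.

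The function $F_0(x)=\chi(x)x_1(x_1+h)$ vanishes on $D\setminus\{he_1\}$. By Step 3, $|F_0(\xi)|/\sigma_D(\xi)\le Ch^{-1/4}$. Therefore
$$F=F_0-\frac{F_0(\xi)}{\sigma_D(\xi)}N_\xi$$
also vanishes at $\xi$ and has norm at most $Ch^{-1/4}$. By (8), $\partial_1F(\theta)\ge h-2h^{9/4}-Ch^{7/4}\ge h/2$.

By (1), every subset of $D\cup\xi$ that omits a stencil point thus has $T\ge ch^{5/2}$. On the other hand, $T_{D\cup\xi}(\theta)\le T_D(\theta)\le Ch^3$. By (3), the SW distance of such a subset from $D\cup\xi$ is at least $ch^{5/4}>\kappa$. Compression therefore deletes $\xi$ and stops. The Claim is proved.

*Step 5: part (a).* Take $h=(\kappa/C_1)^{2/5}$ and
$$\mathcal L(x,z)=f(x)=\chi(x)(\|x\|^2-1)+r_1(x)/\|r_1\|_{\mathcal H}.$$
By (7), a unit-norm function has first and second directional derivatives bounded by $1$. So on $\mathcal X$ we have $I\preceq\nabla^2f\preceq3I$ and $\|\nabla f\|\le B$, and also $\|f\|_{\mathcal H}\le C$. By symmetry $\Sigma_D(0)$ is a multiple of $I$, so $\|\nabla f(0)\|=\|r_1\|_{\mathcal H}\asymp h^{3/2}$. Hence
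$$\|\theta^\star\|\asymp h^{3/2}\asymp\kappa^{3/5}.$$

On $D$, the loss is the constant $h^2-1$. Its interpolant is therefore
$$f_0=-\frac{A_h}{2p}\sum_{y\in D}K(\cdot-y),\qquad A_h\to1.$$
Thus $\nabla f_0(0)=0$, and $\nabla^2f_0=I/3+o(1)$ on the ball of radius $h$.

While $\|\theta_{t-1}\|\le h^{9/4}$, the Claim keeps the dictionary fixed and clipping is inactive. The gradient step and the projection do not increase the distance to $0$, so
$$E\big(\|\theta_t\|^2\mid\text{past}\big)\le\|\theta_{t-1}\|^2+V\eta_t^2.$$
Stop at the first exit from this ball and apply Markov's inequality. The probability of ever exiting is at most $Vh^{-9/2}\sum_t\eta_t^2$. Since $h^{9/4}=o(h^{3/2})$, part (a) follows.

*Step 6: part (b).* The first acquisition maximizes $|K'|$, so it is $y=\pm(1+\sqrt5)/2$. It is retained when $\kappa$ is small. Put $h_*=(\kappa/C_1)^{2/5}$ and suppose $\theta_1-y\in[h_*/3,h_*/2]$.

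The mirror point $2\theta_1-y$ yields $T\le Ch_*^3$. For any $\xi$, the test function $\chi(x)(x-y)(x-\xi)$ gives
$$T_{\{y,\xi\}}(\theta_1)\ge c\,|2\theta_1-y-\xi|^2.$$
Hence an exact minimizer $\xi_2$ exists and lies within $O(h_*^{3/2})$ of the mirror point. Both points are retained, because a linear test function shows that a single point leaves $T\ge c$. Thus $D_2=\{y,y+2h\}$ is a central stencil with $h\in[h_*/4,h_*]$, and the Claim applies about its center.

The width $h$ is a function of $\theta_1$ that does not depend on the loss. So there is $\bar h$ such that $|h-\bar h|\le h_*^4$ on a set of values of $\theta_1$ of positive Lebesgue measure. Take the loss of Step 5 for the stencil $\{y,y+2\bar h\}$. Gaussian noise puts $\theta_1$ in that set with positive probability.

On this event, the two loss values on $D_2$ differ by $O(h^4)$. The interpolant then differs from a symmetric one, as in Step 5, by $O(h^3)$ in $\mathcal H$. It therefore has a local minimizer $\bar\theta$ within $O(h^3)$ of the center, and second derivative $1/3+o(1)$ within distance $h$ of the center.

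For any fixed $t_0$, Gaussian noise keeps $\theta_2,\dots,\theta_{t_0}$ within $h^3$ of $\bar\theta$ with positive probability. The stopping argument of Step 5, centered at $\bar\theta$, bounds the probability of a later exit by
$$4h^{-9/2}\Big(h^6+V\sum_{t>t_0}\eta_t^2\Big).$$
This is below $1/2$ for large $t_0$, which proves part (b). □

### Proof of Corollary B.1

Along the greedy sequence the gains are summable, so (4) forces $\lambda\to0$. Eventually $P\rho^{2m}\le\tau^2$. From then on, $y_n=T_n/p$ satisfies
$$y_{n+1}\le y_n-\frac{c}{p\tau^2}\,y_n^{1+\nu/(\nu-1)}.$$
Each step increases $y_n^{-\nu/(\nu-1)}$ by at least $c/(p\tau^2)$, which proves the upper bound.

For the lower bound, choose $h\le1$ with $h^{2\nu}=p\tau^2/n$, and let $F_i(x)=-h^\nu(\partial_iK)((x-\theta)/h)$. The inequality $h^pS(hw)\le h^{-2\nu}S(w)$ gives $\|F_i\|_{\mathcal H}\le C$. Moreover,
$$\partial_iF_i(\theta)=\frac{h^{\nu-1}}{2\nu-2},\qquad\sum_iF_i(x)^2\le Ch^{2\nu}\quad\text{for all }x.$$
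Hence $\sum_i\|F_i\|_D^2\le Cp$. By (1) and Cauchy–Schwarz,
$$T_D(\theta)\ge ch^{2\nu-2}\sum_i\|F_i\|_D^{-2}\ge c\,p\,h^{2\nu-2}.\qquad\square$$
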